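\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Predictive Coding Implicitly Minimises the Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive coding (PC) trains a network by letting its activities relax before each weight update. This relaxation is known to change the geometry of learning, but not which solution it leads to when many fit the data. We address this question for linear networks trained on matrix completion and matrix sensing. For backpropagation, Gunasekar et al.\ conjectured that weights which start small relative to the targets lead to the solution of minimum nuclear norm. That conjecture is false. We prove that its analogue for PC is true: with one sufficiently wide hidden layer, for every set of linear measurements, almost all observed values and almost every initialisation, the solution found by PC minimises the nuclear norm in the limit of large targets. No regulariser, rank constraint or restricted isometry is involved. Unregularised PC therefore recovers low-rank matrices at the sample sizes of convex programming, which are linear in the rank and independent of the condition number. For networks with $L$ layers we prove a local counterpart, with the Schatten quasi-norm of exponent $2/L$ in place of the nuclear norm.
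\end{abstract}

\section{Introduction}

Predictive coding (PC) is a local learning algorithm, studied both as a model of the cortex and as an alternative to backpropagation (BP) \cite{whittington,song}. It differs from BP by an inference phase, in which the activities minimise an energy before the weights move. Inference is expensive, so a basic question is what it buys.

Innocenti, Achour, Singh and Buckley \cite{innocenti24} computed the energy of a deep linear network at the inference equilibrium. They found a squared error rescaled by a matrix that depends on the weights, and proved that the rescaling makes many degenerate saddles strict. In a matrix completion experiment, PC quickly left the low-rank saddles at which BP lingers. They closed by asking whether PC could also lead to better solutions, and mentioned matrix completion in that connection. The answer is not obvious, since the slow passage through saddles is thought to be the source of BP's useful preference for low rank \cite{jacot,li21}. Outside the regimes in which PC reproduces BP \cite{whittington,innocenti26}, we know of no result that identifies the completion selected by PC.

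For BP this question has a long history. Gunasekar et al.\ \cite{gunasekar17} conjectured that gradient flow on a two-layer factorisation, from a vanishing full-rank initialisation, selects the solution of minimum nuclear norm. This would have transferred the recovery guarantees of convex programming to an unregularised network. The conjecture was later refuted \cite{razin,li21}, and the available guarantees for overparameterised BP need more samples than the convex program does (see \S\ref{related}).

Here we show that PC does what BP was conjectured to do. We fix the initial weights and multiply the targets by $\gamma\to\infty$. For BP this is exactly the limit of vanishing initialisation. For PC with one hidden layer and generic observations, we prove that it yields a solution of minimum nuclear norm. The cause is the rescaling found in \cite{innocenti24}. It lets the network lower its energy by enlarging its output weights, and the most efficient way to enlarge them is given by the nuclear norm problem.

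After the setup (\S\ref{prelim}), we state the main results (\S\ref{theory}) and apply them to low-rank recovery (\S\ref{apps}). Implications and limitations are discussed in \S\ref{discussion}. Related work and all proofs are in the Appendix.

\subsection{Summary of contributions}
\begin{itemize}
\item Under an explicit condition on the initial weights, PC converges exponentially fast to an exact fit, at a rate that does not depend on the data (Theorem \ref{thm:conv}).
\item With one hidden layer and generic observations, this fit minimises the nuclear norm in the limit of large targets (Theorem \ref{thm:nuc}). This is our main result. It makes no assumption on the measurements or on the trajectory.
\item At any depth, PC first selects a stationary point of a Schatten quasi-norm. It ends at a solution whose quasi-norm is asymptotically no larger, and at that very point if it is a strict local minimiser (Theorem \ref{thm:deep}).
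\item PC recovers a $d\times N$ matrix of rank $r$ from $O(r(d+N))$ Gaussian measurements, and inherits the sample size of convex matrix completion (Corollary \ref{cor:rec}). On a simple family of problems, PC and BP provably end arbitrarily far apart from the same initial weights (Proposition \ref{prop:sep}).
\end{itemize}

\section{Preliminaries}\label{prelim}

\paragraph{Notation.} We write $W_{k:\ell}=W_k\cdots W_\ell$, with empty products equal to the identity. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the spectral norm is $\|\cdot\|_\op$. The Schatten quasi-norm is $\|X\|_p=(\sum_i\sigma_i(X)^p)^{1/p}$, and the case $p=1$ is the nuclear norm $\|X\|_*$. Throughout, $p=2/L$.

\subsection{Linear networks for matrix recovery}

A linear network with $H=L-1\ge1$ hidden layers has weights $\theta=(W_1,\dots,W_L)$, where $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$, $n_0=N$ and $n_L=d$. Its inputs are the $N$ one-hot vectors, so its outputs are the columns of $W_{L:1}$.

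We observe an unknown $d\times N$ matrix through the orthogonal projection $\Proj$ onto a subspace $\V\subseteq\R^{d\times N}$. In matrix completion, $\V$ consists of the matrices supported on the observed entries. In matrix sensing it is the span of the measurement matrices. Given observations $Y\in\V\setminus\{0\}$, we call any $X$ with $\Proj X=Y$ a \emph{completion}.

The network is trained on the targets $\gamma Y$, where $\gamma>0$. BP is gradient flow on $\frac12\|\gamma Y-\Proj W_{L:1}\|^2$. By homogeneity, it is equivalent to BP with targets $Y$ and initial weights $\gamma^{-1/L}\theta(0)$.

\begin{definition}[Regular observations]
Let $\Psi(\theta)=\Proj W_{L:1}$, and let $J(\theta)$ be its derivative. We call $Y$ \emph{regular} if $J(\theta)$ maps onto $\V$ whenever $\Psi(\theta)=Y$.
\end{definition}

By Sard's theorem, almost every $Y\in\V$ is regular. By homogeneity, positive multiples of a regular $Y$ are regular.

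\begin{definition}[Stationary completion]\label{def:stat}
A completion with compact singular value decomposition $P\Sigma Q^T$ is \emph{stationary} if some $\Lambda\in\V$ satisfies $P^T\Lambda=\Sigma^{p-1}Q^T$ and $\Lambda Q=P\Sigma^{p-1}$.
\end{definition}

This is the Lagrange condition for minimising $\|X\|_p^p$ among completions of the same rank.

\subsection{Predictive coding (PC)}

Collect the activities of layer $\ell$ on all inputs in $Z_\ell\in\R^{n_\ell\times N}$, with $Z_0=I$. The prediction errors and the energy are
\begin{equation}
E_\ell=Z_\ell-W_\ell Z_{\ell-1},\qquad \F=\frac12\sum_{\ell=1}^L\|E_\ell\|^2 .
\end{equation}
Inference minimises $\F$ over $Z_1,\dots,Z_L$ subject to $\Proj Z_L=\gamma Y$. In matrix completion, this means that the observed output units are clamped and the others are left free. The minimum is the \emph{equilibrated energy}
\begin{equation}\label{eq:Fstar}
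\F^*(\theta)=\tfrac12\big\langle R,\,(\Proj S|_\V)^{-1}R\big\rangle,\qquad R=\gamma Y-\Proj W_{L:1},\qquad S=I+\sum_{\ell=2}^LW_{L:\ell}W_{L:\ell}^T .
\end{equation}
With full observations this is Theorem 1 of \cite{innocenti24}, up to a factor $1/N$ that only rescales time. Learning is gradient flow on $\F^*$, which is the usual local rule evaluated at the equilibrium:
\begin{equation}\label{eq:flow}
\dot W_\ell=E_\ell Z_{\ell-1}^T .
\end{equation}
Up to a change of time, multiplying the targets by $\gamma$ has the same effect on this flow as dividing the inputs by $\gamma$.

\begin{definition}[Admissible initialisation]
Let $\Delta_\ell=W_{\ell+1}^TW_{\ell+1}-W_\ell W_\ell^T$. An initialisation is \emph{admissible} if $\Delta_\ell(0)$ has $n_{\ell+1}$ positive eigenvalues for each $1\le\ell<L$. We write $\kappa$ for the least of these eigenvalues.
\end{definition}

For $H=1$ and $n_1\ge d+N$, \emph{almost every initialisation is admissible}. Indeed, $\Delta_1=B^T\operatorname{diag}(I_d,-I_N)B$, where $B$ stacks $W_2$ on $W_1^T$. By Sylvester's law of inertia it is enough for $B$ to have full row rank, which is also the full-rank condition of \cite{gunasekar17} for a rectangular problem. At any depth, it is enough that $n_1\ge\dots\ge n_L$ and $\sigma_{\min}(W_{\ell+1})>\|W_\ell\|_\op$ for all $\ell$.

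\section{Theoretical results}\label{theory}

\subsection{Convergence to an exact fit}

BP conserves the matrices $\Delta_\ell$ \cite{arora18}. Under PC they increase, since $\dot\Delta_\ell=2E_\ell E_\ell^T$. This keeps the layers above the first uniformly non-singular and gives the following result.

\begin{theorem}[Global convergence]\label{thm:conv}
Let the initialisation be admissible and put $\lambda=(\sum_{k=0}^H\kappa^{-k})^{-1}$. For all $\V$, $Y$ and $\gamma$, the flow \eqref{eq:flow} satisfies
\[
\F^*(\theta(t))\le e^{-2\lambda t}\F^*(\theta(0)).
\]
The weights converge, and
\[
X_\gamma:=\gamma^{-1}\lim_{t\to\infty}W_{L:1}(t)
\]
is a completion of $Y$ (see \S\ref{pf:conv} for the proof).
\end{theorem}

The question is which completion $X_\gamma$ is.

\subsection{One hidden layer: the nuclear norm}

\begin{theorem}[PC minimises the nuclear norm]\label{thm:nuc}
Let $H=1$, let $\V$ be any subspace, and let $Y$ be regular. For every admissible initialisation,
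\[
\lim_{\gamma\to\infty}\|X_\gamma\|_*=\min\{\|X\|_*:\Proj X=Y\}.
\]
Hence the distance from $X_\gamma$ to the set of minimum nuclear norm completions tends to zero (see \S\ref{pf:main} for the proof).
\end{theorem}

The proof separates learning into two phases. In the \emph{fast phase}, on times of order $\gamma^{-2}$, the first layer barely moves and the predictions are negligible compared with the targets. The energy is then close to
\[
\frac{\gamma^2}{2}\min_{\Proj X=Y}\tr\big(X^T(I+W_2W_2^T)^{-1}X\big),
\]
which PC lowers by making $W_2$ grow. The infimum of $\tr(X^TK^{-1}X)$ over $K\succ0$ with $\tr K=a^2$ is $\|X\|_*^2/a^2$ \cite{argyriou}. The best direction of growth therefore corresponds to a completion of minimum nuclear norm. We show that the flow finds this direction, because at any other stationary direction some component of $W_2$ would grow faster than $W_2$ itself. By the end of this phase, the free output \emph{activities} hold the optimal completion, although the network does not yet predict it.

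In the \emph{slow phase} the first layer learns, and both layers grow by an unbounded factor. The main difficulty is to show that the completion survives this phase. The key is the quantity
\begin{equation}\label{eq:lyap}
\Phi=\|W_2\|\Big(\|W_1-W_1(t_0)\|+\sqrt{2\F^*}\Big),
\end{equation}
where $t_0$ is the start of the phase. Up to negligible errors, $\Phi$ bounds the nuclear norm of the output activities, equals the optimal value at $t_0$, and never increases.

\subsection{Deeper networks: Schatten quasi-norms}

The two phases and the monotone quantity exist at every depth.

\begin{theorem}[Implicit bias at any depth]\label{thm:deep}
Let $L\ge2$, let $Y$ be regular, and let the initialisation be admissible. The output activities of the fast phase (defined in \S\ref{pf:fast}) converge to a stationary completion $\bar X$ that does not depend on $\gamma$, and
\[
\limsup_{\gamma\to\infty}\|X_\gamma\|_{2/L}\le\|\bar X\|_{2/L}.
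\]
If $\bar X$ is a strict local minimiser of $\|\cdot\|_{2/L}$ among completions, then $X_\gamma\to\bar X$ (see \S\ref{pf:main} for the proof).
\end{theorem}

Since $\|X\|_p^p\to\operatorname{rank}X$ as $p\to0$, depth moves the implicit objective from the nuclear norm towards the rank.

Theorems \ref{thm:nuc} and \ref{thm:deep} also hold for the identity initialisation $W_\ell(0)=I$, provided all layers are square and $Y$ is invertible (\S\ref{pf:main}).

\section{Applications}\label{apps}

We use two known facts about the convex program. Let $M\neq0$ be a $d\times N$ matrix of rank $r$. There are universal constants $c_0,c_1,c_2>0$ such that $M$ is the unique minimum nuclear norm completion of $\Proj M$ in each of the following cases.
\begin{itemize}
\item[(G)] $\V$ is spanned by $m\le dN$ independent standard Gaussian matrices, with $m\ge c_0r(d+N)$. The failure probability is at most $c_1e^{-c_2m}$ \cite{recht,candesplan}.
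\item[(C)] The left and right singular vector matrices of $M$ have squared row norms at most $\mu_0r/d$ and $\mu_0r/N$, respectively. Each entry is observed independently with a common probability of at least $c_0\mu_0r\log^2(d+N)/\min(d,N)$. The failure probability is at most $c_1(d+N)^{-c_2}$ \cite[Theorem 1]{chen}.
\end{itemize}

\begin{corollary}[Low-rank recovery]\label{cor:rec}
Let $H=1$. Except with the failure probabilities above, the following hold for every admissible initialisation.
\begin{enumerate}
\item[(i)] In case (G), with exact observations $Y=\Proj M$, we have $X_\gamma\to M$.
\item[(ii)] In case (C), for each $\varepsilon>0$ there is $\sigma>0$ with the following property. For almost every $\Xi\in\V$ with $\|\Xi\|\le\sigma$, the observations $Y=\Proj M+\Xi$ give $\limsup_{\gamma\to\infty}\|X_\gamma-M\|\le\varepsilon$.
\end{enumerate}
\end{corollary}

The network can represent every $d\times N$ matrix, and the algorithm is never told the rank. The sample size in (i) has the order of the number of degrees of freedom of $M$. Part (ii) uses only the uniqueness of the convex solution, so sharper guarantees for that program, such as \cite{hariri,yan}, transfer in the same way.

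The next example, adapted from \cite{razin,li21}, shows that the bias is due to inference.

\begin{proposition}[Separation from BP]\label{prop:sep}
Let $H=1$ and $W_1(0)=W_2(0)=I_2$. Consider completing
\[
\begin{pmatrix}x&y_{12}\\y_{21}&y_{22}\end{pmatrix},
\]
where the three observed entries are positive and $y_{22}^2<y_{12}y_{21}$. For almost all such data, PC gives $x\to y_{22}$ as $\gamma\to\infty$. For all such data and all $\gamma$, any completion that is a limit point of $W_2W_1/\gamma$ under BP has $x\ge y_{12}y_{21}/y_{22}$.
\end{proposition}

For instance, when $y_{12},y_{21}\approx1$ and $y_{22}\approx\varepsilon$, PC predicts about $\varepsilon$ and BP at least about $1/\varepsilon$. Both results are proved in \S\ref{pf:apps}.

\section{Discussion}\label{discussion}

We have shown that, with one hidden layer, generic data and large targets, PC solves the nuclear norm problem without being asked to. At greater depth it is governed by a Schatten quasi-norm.

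\subsection{Implications}

The results address the question of performance raised in \cite{innocenti24}, on the task mentioned there. PC has a preference for low rank of its own, which does not rely on lingering near saddles and which carries the sample complexity of a convex estimator.

They also give a precise instance of prospective configuration \cite{song}, the principle that activities find a solution first and weights consolidate it afterwards. Here the activities solve a convex program during the fast phase, and \eqref{eq:lyap} certifies that consolidation preserves its value.

Finally, the tendency of PC to lower its energy by inflating its weights is a defect when the aim is to learn a generative model \cite{oliviers24}. In our setting the same tendency acts as the regulariser. Parameterisations that send $S$ to the identity make PC agree with BP \cite{innocenti26}, and so they remove this mechanism.

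\subsection{Limitations}

First, we study linear networks with one-hot inputs, exact inference and continuous time. We give no rate in $\gamma$, and we make no claim that PC is computationally efficient.

Second, large targets and small initial weights are the same limit for BP, but not for PC, whose energy is not homogeneous. We do not analyse the limit in which all weights shrink at fixed targets, which is closer to the experiments of \cite{innocenti24}.

Third, Theorem \ref{thm:nuc} excludes a null set of observations, which can contain exactly low-rank data. We remove this restriction for Gaussian measurements, but Corollary \ref{cor:rec}(ii) needs an arbitrarily small amount of noise.

Lastly, for $L\ge3$ we do not prove global optimality, and convergence to $\bar X$ is conditional on its being a strict local minimiser. Nor is the nuclear norm always the better bias: in Proposition \ref{prop:sep}, the completion of lowest rank has $x=y_{12}y_{21}/y_{22}$.

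\appendix
\section{Appendix}

\subsection{General notation and definitions}\label{notation}

At the inference equilibrium we write
\[
a^2=\frac1H\sum_{\ell=2}^L\|W_\ell\|^2,\qquad h=\|E_1\|,\qquad \eta^2=\sum_{\ell=2}^L\|E_\ell\|^2,\qquad \rho^2=h^2+\eta^2=2\F^* .
\]
The letters $c,C$ denote positive constants that may change between lines. They may depend on the architecture, $\V$, $Y$ and $\theta(0)$, but never on $\gamma$ or on time. We use three general facts.

\begin{itemize}
\item[(F1)] H\"older's inequality for Schatten quasi-norms and the AM--GM inequality give
\[
\|W_{L:2}Z\|_p\le\|Z\|\prod_{\ell\ge2}\|W_\ell\|\le a^H\|Z\|.
\]
\item[(F2)] Let $g>0$ be continuous and non-decreasing on $[t_0,t_1)$, and let $u\ge0$ satisfy $\int_{t_0}^tu\le Cg(t)^{3/4}$ for all $t$. Then $\int_{t_0}^{t_1}u/g\le C'g(t_0)^{-1/4}$. This follows by summing over the intervals on which $g/g(t_0)\in[2^k,2^{k+1})$.
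\item[(F3)] If a gradient trajectory $x(t)$ of a $C^2$ semialgebraic function on $\R^n$ satisfies $\|x(t)\|\to\infty$, then $x(t)/\|x(t)\|$ converges \cite{grandjean}.
\end{itemize}

\subsection{Related work}\label{related}

\subsubsection{Theories of predictive coding}

PC approximates BP when the equilibrium stays close to the forward pass \cite{whittington}, which includes linear networks that are much wider than deep under stable feature-learning parameterisations \cite{innocenti26}. Away from these regimes, previous work has studied the inference equilibrium and critical points \cite{millidge}, saddles \cite{innocenti24}, and the alignment of individual updates with the target \cite{song,oliviers26}. These results do not determine which of many exact fits is reached.

\subsubsection{Implicit bias and low-rank recovery}

\textbf{Squared loss.} The nuclear norm conjecture was proved for commuting measurements in \cite{gunasekar17}. Arora et al.\ \cite{arora19} extended that case to deep factorisations, and used it to show that deep BP does not in general minimise Schatten quasi-norms. Counterexamples to norm minimisation, and a greedy description of BP, were given in \cite{razin,li21}. For overparameterised gradient descent on positive semidefinite matrices, \cite{stoger} proves recovery from a number of Gaussian measurements that is quadratic in $r$, and \cite{ma} proves completion from $\widetilde O(dr^9)$ entries. Both bounds are polynomial in the condition number. Unlike ours, these results are quantitative in time and in the initial scale. Sample sizes linear in $r$ are known for non-convex methods that use the rank, e.g.\ \cite{cai}.

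\textbf{Sources of our techniques.} The variational formula for the nuclear norm underlies multi-task feature learning \cite{argyriou}, reweighted least squares \cite{fornasier,mohan,rfm} and variable projection \cite{poon}. Those methods use an explicit penalty or reweighting step. Our treatment of the fast phase borrows two ideas from the theory of classification with exponential losses. One is the monotonicity of a normalised margin \cite{lyu,ji}. The other is that a violated dual constraint forces growth that is too fast \cite{gunasekar18,chizat}; those papers assume that the dual variables converge, whereas here the required convergence is proved. We are not aware of a precedent for the monotone quantity \eqref{eq:lyap}, which carries the result through to a finite interpolant.

\subsection{Proofs and derivations}

\subsubsection{The equilibrium and global convergence}\label{pf:conv}

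The map $(Z_1,\dots,Z_L)\mapsto(E_1,\dots,E_L)$ is an affine bijection, so inference has a unique solution. Its optimality conditions are
\begin{equation}\label{eq:equil}
E_L\in\V,\qquad E_\ell=W_{\ell+1}^TE_{\ell+1}\quad(1\le\ell<L).
\end{equation}
Unfolding the layers gives $Z_L=W_{L:1}+SE_L$, so that $\Proj SE_L=R$. Also $2\F^*=\langle E_L,SE_L\rangle$, which proves \eqref{eq:Fstar}. Since $S\succeq I$, the function $\F^*$ is rational and has no real poles. The envelope theorem gives \eqref{eq:flow}. Being the gradient flow of a smooth non-negative function, it exists for all $t\ge0$.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By \eqref{eq:flow} and \eqref{eq:equil}, $W_{\ell+1}^T\dot W_{\ell+1}=E_\ell Z_\ell^T$ and $\dot W_\ell W_\ell^T=E_\ell(Z_\ell-E_\ell)^T$. Hence
\begin{equation}\label{eq:imb}
\dot\Delta_\ell=2E_\ell E_\ell^T\succeq0 .
\end{equation}
Thus $W_{\ell+1}^TW_{\ell+1}\succeq\Delta_\ell(0)$, and monotonicity of eigenvalues gives
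\begin{equation}\label{eq:kappa}
W_\ell W_\ell^T\succeq\kappa I\qquad(2\le\ell\le L,\ t\ge0).
\end{equation}
By \eqref{eq:equil}, $\|E_\ell\|^2\ge\kappa\|E_{\ell+1}\|^2$. Therefore
\begin{equation}\label{eq:hrho}
h^2\ge\lambda\rho^2,\qquad \|E_2\|^2\ge\lambda\eta^2 .
\end{equation}
Since $\dot W_1=E_1$, we have $\rho\dot\rho=-\|\dot\theta\|^2$ and $\|\dot\theta\|\ge h\ge\sqrt\lambda\,\rho$. It follows that
\begin{equation}\label{eq:decay}
\rho(t)\le e^{-\lambda t}\rho(0),\qquad \int_t^\infty\|\dot\theta\|\le\rho(t)/\sqrt\lambda .
\end{equation}
So $\theta$ converges to a zero of $\F^*$, where $R=0$.
\end{proof}

From now on, admissibility is used only through \eqref{eq:kappa}. In particular, $a\ge\sqrt\kappa$.

\subsubsection{Estimates that are uniform in the target scale}

The next lemma shows in particular that the errors $\eta$ above the first layer are small in an integrated sense.

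\begin{lemma}\label{lem:est}
Let $T=\lambda^{-1}\log\gamma$. For all large $\gamma$ and all $t\ge0$, the following hold.
\begin{enumerate}
\item[(a)] $\|Z_\ell-W_{\ell:2}Z_1\|\le Ca^{\ell-2}\eta$ for $2\le\ell\le L$, and $\gamma\le Ca^H(\|W_1\|+\rho)$.
\item[(b)] $a\dot a=\langle E_1,W_1\rangle+\rho^2-\xi_0$ with $0\le\xi_0\le\eta^2$. The function $g=a^2-\|W_1\|^2$ is non-decreasing.
\item[(c)] $\int_0^t\eta^2\le C\big(t+\log(2+a(t))\big)$.
\item[(d)] $\int_T^\infty(\rho+\rho^2+\|\dot\theta\|)\le C$ and $\int_0^\infty(\eta+\eta^2)\le C\log\gamma$.
\item[(e)] $\int_0^t(\eta^2+\rho)\le Ca(t)^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $Z_\ell=W_{\ell:2}Z_1+\sum_{k=2}^\ell W_{\ell:k+1}E_k$, together with $Z_1=W_1+E_1$ and $\gamma\|Y\|\le\|Z_L\|$.

(b) Taking traces in \eqref{eq:imb} shows that
\[
\frac12\frac{d}{dt}\big(\|W_\ell\|^2-\|W_1\|^2\big)=\sum_{k<\ell}\|E_k\|^2\in[h^2,\rho^2]\qquad(\ell\ge2).
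\]
Averaging over $\ell$ gives the identity, and also $\dot g\ge2h^2\ge2\lambda\rho^2$. Integrating the latter, we record that
\begin{equation}\label{eq:rho2}
\|W_1\|\le Ca,\qquad\int_0^t\rho^2\le Ca(t)^2 .
\end{equation}

(c) Let $K=W_2W_2^T$ and $B=K^{-1}W_2W_1$. Since $Z_1=W_1+W_2^TE_2$,
\[
\frac{d}{dt}\log\det K=2\langle E_2,K^{-1}W_2Z_1\rangle=2\|E_2\|^2+2\langle E_2,B\rangle\ge\|E_2\|^2-\|B\|^2 .
\]
By \eqref{eq:imb}, $W_1W_1^T\preceq W_2^TW_2+CI$. Hence $BB^T\preceq I+CK^{-1}$, which is bounded by \eqref{eq:kappa}. Now integrate, and use \eqref{eq:hrho} and $\log\det K\le C\log(2+a)$.

(d) The first bound follows from \eqref{eq:decay} and $\rho(0)\le C\gamma$. These also give $a\le C\gamma$ at all times. Thus $\int_0^T\eta^2\le C\log\gamma$ by (c), and $\int_0^T\eta\le C\log\gamma$ by Cauchy--Schwarz. After time $T$, use $\eta\le\rho$.

(e) Suppose first that $a(t)\ge\gamma^{1/(2L)}$, so that $\log\gamma\le C\log a(t)$. By (d) and \eqref{eq:rho2},
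\[
\int_0^t(\eta^2+\rho)\le C\log\gamma+\Big(T\int_0^t\rho^2\Big)^{1/2}+C\le Ca(t)\sqrt{\log a(t)} .
\]
If instead $a(t)<\gamma^{1/(2L)}$, then (a) and \eqref{eq:rho2} give $\rho(t)\ge c\gamma^{1/2}-Ca(t)\ge a(t)$ for large $\gamma$. As $\rho$ is non-increasing, \eqref{eq:rho2} forces $t\le C$. The claim then follows from (c), \eqref{eq:rho2} and Cauchy--Schwarz.
\end{proof}

\subsubsection{The fast phase}\label{pf:fast}

For fixed $W_2,\dots,W_L$, the equilibrium values of $Z_\ell$ and $E_\ell$ ($\ell\ge1$) are linear in $(W_1,\gamma Y)$. Put $\tau=\gamma^2t$ and $V=W_1/\gamma$, and let $\hat Z_\ell=Z_\ell/\gamma$ and $\hat E_\ell=E_\ell/\gamma$. These are the activities and errors of the network with first layer $V$ and targets $Y$. The flow becomes
\[
\frac{dW_\ell}{d\tau}=\hat E_\ell\hat Z_{\ell-1}^T\quad(\ell\ge2),\qquad\frac{dV}{d\tau}=\gamma^{-2}\hat E_1,\qquad V(0)=\gamma^{-1}W_1(0).
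\]
Setting $\gamma^{-1}=0$ gives the \emph{fast flow}. It is the gradient flow of $\F^*(0,W_2,\dots,W_L)$ with targets $Y$, so it exists for all $\tau\ge0$. By continuous dependence on parameters, the rescaled flow converges to it as $\gamma\to\infty$, uniformly on bounded intervals of $\tau$. On such intervals $W_1-W_1(0)\to0$, because $dW_1/d\tau=\gamma^{-1}\hat E_1$.

In this subsection and the next, all symbols refer to the fast flow and we drop the hats. Passing to the limit, we retain \eqref{eq:kappa}, \eqref{eq:hrho}, Lemma \ref{lem:est}(a) and the identity in Lemma \ref{lem:est}(b), with $W_1=0$ and $\gamma=1$. Lemma \ref{lem:est}(c) at $t=\tau/\gamma^2$ gives
\begin{equation}\label{eq:fasteta}
\int_0^\tau\eta^2\le C\log(2+a(\tau)).
\end{equation}

\begin{lemma}\label{lem:fast}
Suppose that $Y$ is regular or that $H=1$. Along the fast flow, $a\to\infty$, the output $Z_L$ converges to a stationary completion $\bar X$, and $a^H\rho\to\|\bar X\|_p$.
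\end{lemma}

\begin{proof}
\emph{Step 1: a nearly monotone quantity.} Lemma \ref{lem:est}(a) gives $a^H\rho\ge c$. Hence $a\,da/d\tau\ge\lambda\rho^2\ge ca^{-2H}$, and $a$ increases to infinity. Introduce the time $s$ by $ds=(\rho^2/a^2)\,d\tau$ and $s(0)=0$. Then
\[
\chi:=\frac{d\log a}{ds}=1-\frac{\xi_0}{\rho^2}\in\Big[1-\frac{\eta^2}{\rho^2},\,1\Big].
\]
So $a\le Ce^s$, and $s$ ranges over $[0,\infty)$. By \eqref{eq:fasteta} and (F2) with $g=a^2$,
\[
\int_0^\infty\frac{\eta^2}{\rho^2}\,ds=\int_0^\infty\frac{\eta^2}{a^2}\,d\tau<\infty .
\]
Let $w_\ell=W_\ell/a$ for $\ell\ge2$, so that $\sum_{\ell\ge2}\|w_\ell\|^2=H$. In the identity $\rho\,d\rho/d\tau=-\sum_{\ell\ge2}\|dW_\ell/d\tau\|^2$, split the velocity into its radial and tangential parts. This gives
\[
\frac{d}{ds}\log(a^H\rho)=H\chi(1-\chi)-\sum_{\ell\ge2}\Big\|\frac{dw_\ell}{ds}\Big\|^2 .
\]
The first term on the right is non-negative and integrable, and $a^H\rho\ge c$. Therefore $a^H\rho$ has a limit $\varphi\in(0,\infty)$, and
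\begin{equation}\label{eq:delta}
\delta^2:=\frac{\eta^2}{\rho^2}+\sum_{\ell\ge2}\Big\|\frac{dw_\ell}{ds}\Big\|^2\qquad\text{satisfies}\qquad\int_0^\infty\delta^2\,ds<\infty .
\end{equation}
By (F3), each $w_\ell$ with $\ell\ge2$ has a limit $\bar w_\ell$.

\emph{Step 2: approximate Lagrange equations.} Put
\[
\Lambda=a^HE_L/\rho\in\V,\qquad w_1=Z_1/\rho=E_1/\rho,\qquad w=(w_1,\dots,w_L).
\]
Then $w_1=w_{L:2}^T\Lambda$ and $\|w_1\|^2=1-\eta^2/\rho^2$. By \eqref{eq:equil} and Lemma \ref{lem:est}(a),
\[
E_\ell=\rho a^{1-\ell}w_{L:\ell+1}^T\Lambda,\qquad Z_\ell=\rho a^{\ell-1}\big(w_{\ell:1}+O(1/a)\big),
\]
with no error term for $\ell=1$. In particular, $Z_L-\varphi w_{L:1}\to0$ and $\Psi(w)\to Y/\varphi$. For $\ell\ge2$ the learning rule reads
\[
w_{L:\ell+1}^T\Lambda\big(w_{\ell-1:1}+O(1/a)\big)^T=\chi w_\ell+\frac{dw_\ell}{ds}=w_\ell+O(\delta).
\]
The adjoint of $J(w)$ sends $\Lambda\in\V$ to $(w_{L:\ell+1}^T\Lambda w_{\ell-1:1}^T)_{\ell=1}^L$. Hence
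\begin{equation}\label{eq:kkt}
J(w)^*\Lambda=w+O\big(\delta+\|\Lambda\|/a\big),
\end{equation}
and the term $\|\Lambda\|/a$ is absent when $H=1$.

\emph{Step 3: a limiting multiplier.} We claim that there are times $s_k\to\infty$ at which $\delta\to0$ and $\Lambda$ is bounded.

Suppose that $Y$ is regular. The curve $w$ is bounded, and $J$ is onto at each of its limit points. So $J(w)^*$ is uniformly bounded below on $\V$ for large $s$. Then \eqref{eq:kkt} gives $\|\Lambda\|\le C(1+\delta)$, and the claim follows from \eqref{eq:delta}.

Suppose that $H=1$. Then $\|\Lambda\|^2ds=\eta^2d\tau$, so \eqref{eq:fasteta} gives $\int_0^s\|\Lambda\|^2\le C(1+s)$. By Markov's inequality, $\|\Lambda\|\le C$ on at least half of each interval $[k,2k]$ with $k\ge1$. By \eqref{eq:delta}, this half contains a point at which $\delta^2\le C/k$. The claim follows.

Passing to a subsequence, we obtain limits $\bar w$ and $\bar\Lambda\in\V$ with
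\begin{equation}\label{eq:limit}
J(\bar w)^*\bar\Lambda=\bar w,\qquad\Psi(\bar w)=Y/\varphi,\qquad\|\bar w_1\|=1 .
\end{equation}
The matrix $\bar w_1=\bar w_{L:2}^T\bar\Lambda$ is orthogonal to the kernel of $u\mapsto\Proj(\bar w_{L:2}u)$. It is therefore the unique solution of least norm to $\Proj(\bar w_{L:2}u)=Y/\varphi$. Every limit point of $w_1(s)$ solves this equation and has norm at most one. Hence $w(s)\to\bar w$, and $Z_L\to\bar X:=\varphi\bar w_{L:1}$.

\emph{Step 4: stationarity.} By \eqref{eq:limit},
\[
\bar w_{\ell+1}^T\bar w_{\ell+1}=\bar w_{L:\ell+1}^T\bar\Lambda\bar w_{\ell:1}^T=\bar w_\ell\bar w_\ell^T .
\]
By induction on $\ell$, the factors have compact singular value decompositions $\bar w_\ell=O_\ell DO_{\ell-1}^T$ with a common $D$, and $\tr D^2=1$. So $\bar X=P\Sigma Q^T$ with $P=O_L$, $Q=O_0$ and $\Sigma=\varphi D^L$, which gives $\|\bar X\|_p=\varphi$. The equations for the first and last layers in \eqref{eq:limit} become $P^T\bar\Lambda=D^{2-L}Q^T$ and $\bar\Lambda Q=PD^{2-L}$. This is Definition \ref{def:stat} with multiplier $\varphi^{p-1}\bar\Lambda$.
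\end{proof}

\subsubsection{Global optimality for one hidden layer}

\begin{lemma}\label{lem:opt}
If $H=1$ and $J(\bar w)$ is onto, then $\bar X$ is a completion of minimum nuclear norm.
\end{lemma}

\begin{proof}
It is enough to show that $\|\bar\Lambda\|_\op\le1$. Since $\bar\Lambda\in\V$, every completion $X$ then satisfies
\[
\|X\|_*\ge\langle\bar\Lambda,X\rangle=\langle\bar\Lambda,\bar X\rangle=\varphi\langle\bar w_2^T\bar\Lambda,\bar w_1\rangle=\varphi=\|\bar X\|_* .
\]

As $J(\bar w)$ is onto and $w\to\bar w$, equations \eqref{eq:kkt} and \eqref{eq:limit} give $\|\Lambda-\bar\Lambda\|\le o(1)+C\delta$. Since $Z_1=W_2^TE_2$, the fast flow is
\[
\frac{dW_2}{ds}=\Lambda\Lambda^TW_2=\big(G+\Gamma(s)\big)W_2,\qquad G=\bar\Lambda\bar\Lambda^T .
\]
For every $\varepsilon>0$ we have $\|\Gamma(s)\|_\op\le\varepsilon+C_\varepsilon\delta(s)^2$ for all large $s$.

Suppose that the top eigenvalue $\nu$ of $G$ exceeds one. Choose $1<\nu_1<\nu_2<\nu$ so that $[\nu_1,\nu_2]$ has distance $\omega>0$ from the spectrum of $G$. Fix $\varepsilon<\min(\nu_1-1,\omega^2/\nu)$. Take $s_0$ so large that the bound on $\Gamma$ holds from $s_0$ onwards and
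\[
2\nu C_\varepsilon\int_{s_0}^\infty\delta^2\,ds<\nu_2-\nu_1 .
\]
By \eqref{eq:kappa}, $W_2(s_0)$ has rank $d$. So there is a vector $x$ such that $u(s)=W_2(s)x$ is a top eigenvector of $G$ at $s=s_0$. The vector $u$ solves a linear equation and never vanishes. With $\hat u=u/\|u\|$ and $f=\hat u^TG\hat u$, we have
\[
\frac{df}{ds}=2\|(G-f)\hat u\|^2+2\langle(G-f)\hat u,\Gamma\hat u\rangle .
\]
Whenever $f\in[\nu_1,\nu_2]$, the right side is at least $2\omega^2-2\nu\|\Gamma\|_\op\ge-2\nu C_\varepsilon\delta^2$. Since $f(s_0)=\nu$, the choice of $s_0$ prevents $f$ from crossing this interval. Thus $f\ge\nu_1$ for all $s\ge s_0$, and
\[
\frac{d}{ds}\log\|u\|\ge\nu_1-\varepsilon-C_\varepsilon\delta^2 .
\]
So $u$ grows exponentially at a rate of at least $\nu_1-\varepsilon>1$. This contradicts $\|u\|\le a\|x\|\le Ce^s\|x\|$.
\end{proof}

\subsubsection{The slow phase}

We return to the full flow \eqref{eq:flow}. The next lemma holds for every $Y$.

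\begin{lemma}\label{lem:slow}
Fix $\beta>0$ and let $v=\|W_1(0)\|+1$. There are constants $a_*$ and $C$, which may depend on $\beta$, with the following property. Suppose that at some time $t_0$,
\[
a_0:=a(t_0)\in[a_*,\gamma^{1/L}],\qquad\|W_1(t_0)\|\le v,\qquad a_0^H\rho(t_0)\le\beta\gamma .
\]
Define
\[
q=\|W_1-W_1(t_0)\|,\qquad\mu=q+\rho,\qquad\Phi=a^H\mu .
\]
Then for all $t\ge t_0$,
\[
a\ge a_0/2,\qquad\mu\ge a_0^{3/4},\qquad\Phi(t)\le\big(1+Ca_0^{-1/2}\big)\Phi(t_0).
\]
\end{lemma}

\begin{proof}
We take $a_*$ large, so that $\gamma\ge a_*^L$ is also large. By Lemma \ref{lem:est}(a), $\rho(t_0)>0$. Zeros of $\F^*$ are fixed points of the flow, so $\rho>0$ at all finite times. Let $[t_0,t_1)$ be the maximal interval on which
\begin{equation}\label{eq:boot}
\Phi<2\beta\gamma\qquad\text{and}\qquad q\mu<\frac{a^2}{H+1}.
\end{equation}
Both inequalities hold at $t_0$. We prove the conclusions on this interval, and then show that $t_1=\infty$.

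\emph{Step 1: $a$ stays large.} Recall that $g=a^2-\|W_1\|^2$ is non-decreasing. Hence $a^2\ge g\ge a_0^2-v^2\ge a_0^2/4$. By \eqref{eq:boot}, $q^2\le a^2/2$, so $\|W_1\|^2\le(q+v)^2\le3a^2/4$. Therefore $a^2/4\le g\le a^2$, and
\begin{equation}\label{eq:amon}
a(t')\le2a(t)\qquad(t_0\le t'\le t<t_1).
\end{equation}
Lemma \ref{lem:est}(e) and (F2) now give
\begin{equation}\label{eq:err1}
\int_{t_0}^{t_1}\frac{\eta^2+\rho}{a^2}\le Ca_0^{-1/2}.
\end{equation}

\emph{Step 2: $\mu$ stays large.} By Lemma \ref{lem:est}(b),
\begin{equation}\label{eq:adot}
|a\dot a|\le\rho(q+v)+\rho^2=\rho(\mu+v).
\end{equation}
Whenever $a\ge\gamma^{1/L}$, \eqref{eq:boot} gives $\rho\le\mu\le2\beta\gamma^{1/L}$, and so $|a\dot a|\le C\gamma^{2/L}$. After time $T$, the total variation of $a$ is at most $C$, by Lemma \ref{lem:est}(d). Thus $a\le C\gamma^{1/L}\sqrt{\log\gamma}$ on $[t_0,t_1)$. By Lemma \ref{lem:est}(a),
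\[
\mu+v\ge c\gamma a^{-H}\ge c\gamma^{1/L}(\log\gamma)^{-H/2}.
\]
Hence $\mu\ge\gamma^{3/(4L)}\ge a_0^{3/4}\ge Hv$. Using Lemma \ref{lem:est}(d) again,
\begin{equation}\label{eq:err2}
\int_{t_0}^{t_1}\frac\eta\mu\le C\gamma^{-3/(4L)}\log\gamma\le Ca_0^{-1/2}.
\end{equation}

\emph{Step 3: $\Phi$ is nearly non-increasing.} The function $q$ is locally Lipschitz. Almost everywhere, $|\dot q|\le h\le\rho$ and $q\dot q=\langle E_1,W_1-W_1(t_0)\rangle$. Put $b=\rho-\dot q\ge0$. Lemma \ref{lem:est}(b) becomes
\begin{equation}\label{eq:key}
a\dot a=q\dot q+\rho^2-\xi=\rho\mu-bq-\xi,\qquad|\xi|\le\eta^2+v\rho ,
\end{equation}
where $\xi=\xi_0-\langle E_1,W_1(t_0)\rangle$. The layers above the first have joint norm $\sqrt H\,a$, so their speed is at least $\sqrt H\,|\dot a|$. Therefore
\[
\rho\dot\rho=-\|\dot\theta\|^2\le-(\rho^2-\eta^2)-H\dot a^2 .
\]
Since $\eta\le\rho$, this gives $\dot\mu\le-b+\eta-H\dot a^2/\rho$. Combining with \eqref{eq:key},
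\[
\frac{d}{dt}\log\Phi
\le\frac{H\dot a}{a\rho\mu}(\rho\mu-a\dot a)-\frac b\mu+\frac\eta\mu
=\frac{H\dot a}{a\rho\mu}(bq+\xi)-\frac b\mu+\frac\eta\mu .
\]
By \eqref{eq:adot} and $\mu\ge Hv$, we have $H|\dot a|/(a\rho\mu)\le(H+1)/a^2$. Thus
\begin{equation}\label{eq:mono}
\frac{d}{dt}\log\Phi\le b\Big(\frac{(H+1)q}{a^2}-\frac1\mu\Big)+\zeta\le\zeta,
\qquad\zeta:=\frac{(H+1)|\xi|}{a^2}+\frac\eta\mu .
\end{equation}
The second inequality uses $b\ge0$ and \eqref{eq:boot}. By \eqref{eq:err1} and \eqref{eq:err2}, $\int_{t_0}^{t_1}\zeta\le Ca_0^{-1/2}$. This proves the bound on $\Phi$ on $[t_0,t_1)$.

\emph{Step 4: $t_1=\infty$.} By $\dot q\le\rho$ and \eqref{eq:key}, $\mu\dot q\le q\dot q+\rho^2=a\dot a+\xi$. Together with \eqref{eq:mono} and $q\Phi\le a^{H+2}$, this gives
\[
\frac{d}{dt}(q\Phi)\le a^H(a\dot a+\xi)+q\Phi\zeta\le a^{H+1}\dot a+2a^{H+2}\zeta .
\]
Integrate from $t_0$, where $q=0$. Using \eqref{eq:amon} and dividing by $a(t)^{H+2}$, we obtain
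\[
\frac{q\mu}{a^2}\le\frac1{H+2}+Ca_0^{-1/2}.
\]
For large $a_*$, both inequalities in \eqref{eq:boot} therefore hold with a uniform margin on $[t_0,t_1)$. By continuity, $t_1=\infty$.
\end{proof}

\subsubsection{Proofs of Theorems \ref{thm:nuc} and \ref{thm:deep}}\label{pf:main}

Suppose that $Y$ is regular or that $H=1$. Let $\bar X$ be given by Lemma \ref{lem:fast}, and let $\varphi=\|\bar X\|_p$. Along the full flow, $X(t)=Z_L(t)/\gamma$ is a continuous path of completions that converges to $X_\gamma$. We claim that for every $\varepsilon>0$ and all sufficiently large $\gamma$, there is a time $t_0$ such that
\begin{equation}\label{eq:glue}
\|X(t_0)-\bar X\|\le\varepsilon,\qquad\|X(t)\|_p\le\varphi+\varepsilon\quad\text{for all }t\ge t_0 .
\end{equation}

To see this, fix a large $\tau$ and set $t_0=\tau/\gamma^2$. As $\gamma\to\infty$, the quantities $a(t_0)$, $a(t_0)^H\rho(t_0)/\gamma$ and $X(t_0)$ converge to the values of $a$, $a^H\rho$ and $Z_L$ in the fast flow at time $\tau$. Also $W_1(t_0)\to W_1(0)$. By Lemma \ref{lem:fast}, these three values tend to $\infty$, $\varphi$ and $\bar X$ as $\tau\to\infty$. So Lemma \ref{lem:slow} applies with $\beta=2\varphi$. For $t\ge t_0$, (F1) and Lemma \ref{lem:est}(a) give
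\[
\frac{\|W_{L:2}Z_1\|_p}{\gamma}\le\frac{a^H(\mu+v)}\gamma\le\big(1+Ca_0^{-1/2}\big)\frac{\Phi(t_0)}\gamma,
\qquad
\Big\|X(t)-\frac{W_{L:2}Z_1}\gamma\Big\|\le\frac{C\Phi}{a\gamma}\le\frac C{a_0}.
\]
The quasi-norm is uniformly continuous on bounded sets. Taking first $\tau$ and then $\gamma$ large proves \eqref{eq:glue}. Letting $t\to\infty$ in it, we obtain
\begin{equation}\label{eq:limsup}
\limsup_{\gamma\to\infty}\|X_\gamma\|_p\le\|\bar X\|_p .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:nuc}]
Since $Y/\varphi$ is regular, $J(\bar w)$ is onto. By Lemma \ref{lem:opt}, the right side of \eqref{eq:limsup} is the minimum nuclear norm. Each $X_\gamma$ is a completion, so $\|X_\gamma\|_*$ converges to this minimum. The matrices $X_\gamma$ are thus bounded for large $\gamma$, and all their limit points are minimisers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
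The first part is Lemma \ref{lem:fast} together with \eqref{eq:limsup}. Suppose that $\bar X$ is a strict local minimiser, and let $\varepsilon_0>0$ be small. By compactness there is $\varepsilon\in(0,\varepsilon_0)$ such that every completion at distance $\varepsilon_0$ from $\bar X$ has quasi-norm greater than $\varphi+\varepsilon$. By \eqref{eq:glue}, for large $\gamma$ the path $X(t)$ is inside this sphere at $t_0$ and cannot reach it later. Hence $\|X_\gamma-\bar X\|\le\varepsilon_0$.
\end{proof}

\paragraph{Identity initialisation.} Let $W_\ell(0)=I$ for all $\ell$, and let $Y$ be invertible. It is enough to prove \eqref{eq:kappa} for large $\gamma$, with $\kappa$ independent of $\gamma$. Convergence to the fast flow did not use admissibility, and at $\tau=0$ all errors of the fast flow equal $Y/L$. So for some small $\tau_1>0$ and all large $\gamma$, we have on $[0,\tau_1/\gamma^2]$ that $\sigma_{\min}(W_\ell)\ge1/2$ and $E_\ell E_\ell^T\succeq c\gamma^2I$. By \eqref{eq:imb}, $\Delta_\ell\succeq2c\tau_1I$ at all later times. This gives \eqref{eq:kappa} for all $t\ge0$.

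\subsubsection{Proofs of the applications}\label{pf:apps}

\begin{proof}[Proof of Corollary \ref{cor:rec}]
We work on the event that $M$ is the unique minimum nuclear norm completion of $\Proj M$.

(i) Let $A_1,\dots,A_m$ be the measurement matrices. On the open set where $W_2W_1\ne M$, the map
\[
(A_1,\dots,A_m,W_1,W_2)\mapsto\big(\langle A_i,W_2W_1-M\rangle\big)_{i=1}^m
\]
is a submersion, as one sees by varying the $A_i$. By the parametric transversality theorem, almost surely $J$ is onto at every factorisation of every completion other than $M$.

Lemma \ref{lem:fast} applies because $H=1$, and $\sqrt\varphi\,\bar w$ is a factorisation of $\bar X$. If $\bar X\ne M$, then $J(\bar w)$ is onto, so $\bar X$ is a minimiser by Lemma \ref{lem:opt}. This contradicts uniqueness. Hence $\bar X=M$, and \eqref{eq:limsup} together with uniqueness gives $X_\gamma\to M$.

(ii) Any minimum nuclear norm completion of $\Proj M+\Xi$ has nuclear norm at most $\|M+\Xi\|_*$. As $\Xi\to0$, every limit point of such completions is a completion of $\Proj M$ with nuclear norm at most $\|M\|_*$, and so equals $M$. Thus all of them lie within $\varepsilon$ of $M$ when $\|\Xi\|$ is small enough. For almost every $\Xi$ the observations are regular, and Theorem \ref{thm:nuc} applies.
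\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
For $2\times2$ matrices, $\|X\|_*^2=\|X\|^2+2|\det X|$. Up to a constant, this equals $x^2+2|xy_{22}-y_{12}y_{21}|$. Since $y_{22}^2<y_{12}y_{21}$, its unique minimiser is $x=y_{22}$. The matrix $Y$ has determinant $-y_{12}y_{21}\ne0$. The claim for PC therefore follows from Theorem \ref{thm:nuc} for the identity initialisation.

Under BP, $\dot W_2=RW_1^T$ and $\dot W_1^T=R^TW_2$. This is a linear equation for the matrix that stacks $W_2$ on $W_1^T$, which therefore keeps rank two. So $W_2^TW_2+W_1W_1^T$ is always invertible. BP also preserves the equality $W_2^TW_2=W_1W_1^T$. Hence both factors stay invertible, and $\det(W_2W_1)>0$ at all times. Any limiting completion thus satisfies $xy_{22}\ge y_{12}y_{21}$.
\end{proof}

\end{document}
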